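# A Threshold of (1 − 1/r) ln q for Reliable Monitoring in Multi-Channel Wireless Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper determines the asymptotic approximability of sniffer-channel assignment when monitoring must be redundant. Each sniffer listens to one of $q$ channels, and a node counts as monitored only if at least $r$ of its neighboring sniffers listen to its channel. For $r=1$, a constant fraction $1-1/e$ of the maximum weighted coverage is attainable. We show that, for every fixed $r\ge2$, the best polynomial-time approximation factor over arbitrary topologies is $(1-\frac1r+o(1))\ln q$ as $q\to\infty$, unless P = NP. The upper bound comes from a rounding scheme that draws one heavy-tailed multiplier per channel. The scheme can be derandomized. Given a short shared random seed, it also runs distributedly, with the same factor in expectation, in a number of rounds independent of the network size. The matching NP-hardness comes from a reduction from 2-to-1 games. For sniffers of unequal quality, we obtain the factor $(1+o(1))\ln q$, provided that the minimal sets of sniffers sufficient to monitor a node have bounded size.

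## I. INTRODUCTION

We study how to tune the radios of sniffers that passively monitor a multi-channel wireless network. A sniffer may lose packets or be compromised, so the report of a single sniffer is often not enough. A natural remedy is to require that several sniffers overhear the same node. The goal is then to maximize the total weight of the nodes whose requirement is met. We call this the *reliable optimal sniffer-channel assignment* (R-OSCA) problem.

The case in which one sniffer suffices, called OSCA, admits constant-factor algorithms. Shin and Bagchi [2] and Chhetri *et al.* [3] attained $1-1/e$ of the optimum with centralized algorithms. Shin, Bagchi and Wang [1] attained the same ratio distributedly, by solving and rounding a linear program (LP), and named redundant monitoring as future work. In [4], they showed that redundancy destroys the submodularity behind these guarantees, and proposed greedy and relaxation-based algorithms. To our knowledge, the worst-case factors available for R-OSCA have been polynomial in the number of channels or in the number of neighbors of a node.

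Two related problems have good approximations. Barman *et al.* [5] treat rewards that are *concave* in the number of times a node is covered, which excludes a requirement of two or more sniffers. Abraham *et al.* [6] give an $r$-approximation for the case in which a node has at most $r$ neighbors and needs *all* of them, using the correlated rounding of Kleinberg and Tardos [7]. That case is also studied as edge-colored clustering [8], [9].

Neither rounding method extends to R-OSCA. Consider $q$ nodes of unit weight, one on each channel, each requiring $r$ sniffers and each overheard by every sniffer. If there are $r$ sniffers, they must agree on a channel, and independent rounding of the uniform fractional solution loses a factor $q^{r-1}$. If there are $rq$ sniffers, they must spread out, and the fully correlated rounding of [7] loses a factor $q$. In a general network, one sniffer can face both situations and all intermediate ones at once.

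In this paper, we determine the price of this conflict. Let $\Delta$ bound the number of neighbors of a node, and let $m=\min\{q,\Delta\}$. For every fixed $r\ge2$, we give a deterministic polynomial-time algorithm with factor $(1-\frac1r+o(1))\ln m$ as $m\to\infty$. We also prove that improving the leading constant is NP-hard. Thus, asking for a second sniffer raises the optimal factor from a constant to about $\frac12\ln m$, while any further fixed amount of redundancy at most doubles it. With channels read as bidders and sniffers as items, this also determines the asymptotic approximability of welfare maximization for explicit nonnegative sums of "at least $r$ items of this set" valuations.

Our analysis of the rounding adapts the unbiasedness argument for priority sampling of Duffield *et al.* [10]. The lower bound superposes constraints of many sizes, as is done for unique coverage [11], [12]. It uses the 2-to-1 Games Theorem [13], [14] and the influence-based method of [15]–[17]. Its new ingredient is a test built from cyclic shifts of a random word, which retains the exact leading constant when applied to 2-to-1 games. In particular, we do not need the recently announced proof of the Unique Games Conjecture [19].

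Section II formulates the problem and states its hardness. Section III develops the algorithm, and Section IV its distributed implementation. Section V contains notes, and Section VI concludes. The proofs are in the Appendix.

## II. PROBLEM FORMULATION

### A. Reliable Optimal Sniffer-Channel Assignment (R-OSCA) Problem

An instance has a set $S$ of sniffers, a set $C=\{1,\dots,q\}$ of channels, and a set $N$ of nodes. Node $n$ has a channel $c(n)$, a weight $w_n\ge0$, and a set $A_n\subseteq S$ of neighboring sniffers with $|A_n|\le\Delta$. Throughout, $q,\Delta,r\ge2$ and $m=\min\{q,\Delta\}$. Each node declares certain subsets of $A_n$ to be *sufficient*, according to one of two models.

- **Counting model.** Node $n$ has an integer requirement $1\le r_n\le r$, and $T\subseteq A_n$ is sufficient if $|T|\ge r_n$.
- **Quality model.** Node $n$ has a threshold $\theta_n>0$ and qualities $a_{n,s}\ge0$, and $T\subseteq A_n$ is sufficient if $\sum_{s\in T}a_{n,s}\ge\theta_n$. We assume that every inclusion-minimal sufficient set has at most $r$ members.

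The quality model contains the counting model. After taking logarithms, it expresses a bound on the probability that all listening sniffers miss a packet, when they miss it independently with different probabilities.

An *assignment* tunes each sniffer to one channel. Node $n$ is *covered* if its neighbors tuned to $c(n)$ form a sufficient set. The *coverage* is the total weight of the covered nodes, and OPT is its maximum. An algorithm has *factor* $\alpha$ if its coverage is at least $\mathrm{OPT}/\alpha$.

We discard nodes for which $A_n$ itself is not sufficient. Tuning all sniffers to the best single channel then shows that

$$W:=\sum_{n\in N}w_n\le q\cdot\mathrm{OPT}.\tag{1}$$

### B. Hardness of R-OSCA

**Theorem 1.** *For every integer $r\ge2$ and every $\epsilon>0$, there is an $m_0$ such that the following holds for all fixed $q,\Delta\ge m_0$. It is NP-hard to approximate R-OSCA within the factor*
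$$\Big(1-\frac1r-\epsilon\Big)\ln m,$$
*even in the counting model with $r_n=r$ for every node.*

The proof is in the Appendix. The constant arises as follows. The hard instances contain nodes with about $rh$ neighbors, weighted by $h^{-2}$, for almost all scales $h$ between $1$ and $m$. A planted assignment, when there is one, earns about $\sum_h1/h\approx\ln m$. Otherwise, the number of neighbors listening to a node is nearly Poisson under every assignment. The coverage is then at most about $r\int_0^\infty\Pr[\mathrm{Poi}(\lambda)\ge r]\,\lambda^{-2}d\lambda=r/(r-1)$.

## III. THE ALGORITHM FOR R-OSCA

The algorithm solves an LP relaxation and rounds its solution. To treat both models together, we put
$$\kappa=1-\tfrac1r\ \text{ in the counting model},\qquad\kappa=1\ \text{ in the quality model}.$$

### A. LP Relaxation of R-OSCA

Let $P_n\subseteq[0,1]^{A_n}$ be the convex hull of the indicator vectors of the minimal sufficient sets of node $n$. The relaxation is

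$$\begin{aligned}\text{maximize}\quad&\textstyle\sum_{n}w_nx_n\\ \text{subject to}\quad&\xi_n\in x_nP_n,\quad 0\le x_n\le1&&\forall n\in N,\\ &\xi_{n,s}\le y_{s,c(n)}&&\forall n\in N,\ s\in A_n,\\ &\textstyle\sum_cy_{s,c}=1,\quad y_{s,c}\ge0&&\forall s\in S,\ c\in C.\end{aligned}\tag{2}$$

Every assignment gives a feasible solution whose value is its coverage, so the optimum of (2) is at least OPT. In the counting model, $\xi_n\in x_nP_n$ means that $0\le\xi_{n,s}\le x_n$ and $\sum_s\xi_{n,s}=r_nx_n$. In the quality model, we write $\xi_n$ as a nonnegative combination of the vertices of $P_n$, with coefficients summing to $x_n$. Hence (2) has polynomial size in the counting model, and in the quality model for fixed $r$.

### B. Multi-Scale Channel Assignment Algorithm

Fix $0<\epsilon\le1/10$, and let
$$L=\Big\lceil\max\Big\{\frac{\ln m}{1-2\epsilon},\ \frac{2r}{\epsilon^3}\Big\}\Big\rceil .\tag{3}$$
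Let $Q$ be the smallest prime with $Q\ge qL/\epsilon$. A *seed* consists of three independent uniform residues $\alpha_0,\alpha_1,\alpha_2$ modulo $Q$. It defines
$$U_c=\frac{1+\big((\alpha_0+\alpha_1c+\alpha_2c^2)\bmod Q\big)}{Q},\qquad c\in C.$$
These variables are uniform on $\{1/Q,2/Q,\dots,1\}$ and three-wise independent.

---

**Algorithm 1: Multi-Scale Channel Assignment (MSCA), at sniffer $s$**

1. For each channel $c$, compute the *bid* $p_{s,c}=y_{s,c}/(LU_c)$.
2. If $\Delta<q$, replace every bid smaller than $\epsilon^2/\Delta$ by zero.
3. If some bid is at least $\epsilon^2$, tune to a channel with the largest bid.
4. Otherwise, using private randomness, choose a channel with probability proportional to its bid. If all bids are zero, choose channel 1.

---

The multiplier $1/U_c$ is common to all sniffers, so it creates agreement. The private choices in Step 4 let the sniffers spread out. Because $1/U_c$ is heavy-tailed, each channel is tried at every level of popularity, and each of about $\ln m$ scales uses about a $1/L$ share of a sniffer's radio. Step 3 protects nodes that depend on a few particular sniffers.

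**Theorem 2.** *In either model, given any feasible solution of (2), MSCA covers each node $n$ with probability at least*
$$\frac{(1-4\epsilon)\,x_n}{\kappa L}-\frac1Q .$$

There are only $Q^3$ seeds. For a fixed seed, the private choices can be made one sniffer at a time by conditional expectations, as in the rounding step of [1]. This gives the following result.

**Theorem 3.** *R-OSCA has a deterministic algorithm with factor*
$$\kappa\ln m+O\big(r^{1/3}\ln^{2/3}m+r\big),$$
*where the implied constant is absolute. It runs in polynomial time in the counting model, and in the quality model for each fixed $r$.*

Theorems 1 and 3 together give the threshold.

**Corollary 1.** *Assume P ≠ NP and fix $r\ge2$. As $m\to\infty$, the optimal polynomial-time factor in the counting model is $(1-\frac1r+o(1))\ln m$. In the quality model, the factor $(1+o(1))\ln m$ is attainable, and no leading constant smaller than 1 is attainable for all fixed $r$.*

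## IV. DISTRIBUTED IMPLEMENTATION

We now consider the counting model, with synchronous rounds in which neighboring nodes and sniffers exchange real numbers. As in [1], a neighboring sniffer can act on behalf of a node. All participants know $q,\Delta,r,\epsilon$. The sniffers also share the seed, which has $O(\log(qr/\epsilon))$ bits and is chosen independently of the network.

For given $y$, a value $x_n\in[0,1]$ is feasible in (2) exactly when $\sum_{s\in A_n}\min\{x_n,y_{s,c(n)}\}\ge r_nx_n$. The largest feasible value is therefore
$$x_n(y)=\min\Big\{1,\ \min_{D\subseteq A_n,\ |D|<r_n}\frac{\sum_{s\in A_n\setminus D}y_{s,c(n)}}{r_n-|D|}\Big\}.\tag{4}$$
This function is concave. By sorting the values of its neighbors, node $n$ finds an affine piece that attains the minimum. The gradient of that piece is a supergradient with entries in $[0,1]$.

Call $n$ *sparse* if $|A_n|\le rq/\epsilon$, and let $W_s$ be the total weight of the sparse neighbors of $s$. Put $T_0=\lceil r^2q^4\epsilon^{-4}\ln q\rceil$.

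---

**Algorithm 2: Distributed MSCA**

1. Each sniffer starts with $y_{s,c}=1/q$. Steps 2 and 3 are repeated $T_0$ times.
2. Each sparse node $n$ collects $y_{s,c(n)}$ from its neighbors. It returns to each neighbor the corresponding entry of the above supergradient, multiplied by $w_n$.
3. Each sniffer with $W_s>0$ sums the replies for channel $c$ into $g_{s,c}$. It multiplies $y_{s,c}$ by $\exp\big(\sqrt{8\ln q/T_0}\;g_{s,c}/W_s\big)$ and normalizes.
4. Each sniffer computes the average $\bar y_s$ of the vectors used in Step 2, and runs MSCA on the values $(1-\epsilon)\bar y_{s,c}+\epsilon/q$.

---

**Theorem 4.** *In the counting model with a shared seed, Algorithm 2 takes $O(r^2q^4\epsilon^{-4}\log q)$ rounds and has expected coverage at least $(1-7\epsilon)\,\mathrm{OPT}/(\kappa L)$. For a suitable $\epsilon$, it attains the factor of Theorem 3 in expectation.*

For a given $\epsilon$, the number of rounds does not depend on the size, the degrees or the weights of the network. If the sniffers retain their random numbers, a change in the network affects only the outputs within $O(T_0)$ hops of it.

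## V. NOTES

The additive term of order $r$ in Theorem 3 cannot be removed. An instance of $r$-set packing becomes an instance of R-OSCA with $\Delta=r$ if each element is a sniffer and each set is a node, on its own channel, that requires all its neighbors. Lee *et al.* [20] show that $r$-set packing is hard to approximate within a factor $\Omega(r)$ unless NP ⊆ BPP. Under that assumption, Theorem 3 and Theorem 1 (with requirement 2) show that the optimal factor in the counting model is $\Theta(r+\log\Delta)$ for all $2\le r\le\Delta$, when the number of channels is unrestricted.

The threshold is asymptotic, and we have not optimized the lower-order terms. For very few channels, such as $q=3$, the factor $q$ given by (1) is better than our bound. Also, Theorem 1 uses arbitrary neighbor sets, as the formulation of [1] allows. It does not exclude better algorithms for geometric topologies.

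## VI. CONCLUSION

We showed that sniffer-channel assignment with a fixed redundancy $r\ge2$ has the approximation threshold $(1-\frac1r+o(1))\ln\min\{q,\Delta\}$, unless P = NP. A deterministic centralized algorithm attains this threshold, and a local algorithm with a shared seed attains it in expectation. Two questions remain open. One is the exact leading constant in the quality model for a given $r$, which lies between $1-1/r$ and $1$. The other is what a local algorithm can achieve without shared randomness.

## APPENDIX

### Proof of Theorem 1

It suffices to prove hardness within $(1-\frac1r-\epsilon)\ln q$, for every large $q$, on instances with $q$ channels and $|A_n|\le q$. The general statement follows by using $m$ channels and adding unused ones.

Notation introduced in this proof is local to it. The symbols $o(\cdot)$ and $O(\cdot)$ refer to $q\to\infty$ with $r$ and $\epsilon$ fixed, uniformly in all other objects.

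**Step 1: Tools.** A *2-to-1 game* is a distribution on edges $(u,v,\pi)$, where $u$ is a left vertex, $v$ is a right vertex, and $\pi:\Sigma\to\Sigma'$ has fibers of size at most two. A labeling satisfies the edge if $\pi$ maps the label of $u$ to the label of $v$. The *value* of the game is the maximum, over labelings, of the probability that a random edge is satisfied.

**Fact 1** ([13], [14]). *For every $\delta>0$ there are finite alphabets for which it is NP-hard to distinguish 2-to-1 games of value at least $1-\delta$ from those of value at most $\delta$.*

We may also assume that
$$\Pr[\pi(a)=\pi(a')\mid u]\le\delta\quad\text{for every }u\text{ and all }a\ne a'.\tag{5}$$
This is Khot's smoothing [18]. Draw $J=\lceil1/\delta\rceil$ independent edges $(u_l,v_l,\pi_l)$ and a uniform index $j$. Join $(u_1,\dots,u_J)$ to $(j;u_1,\dots,v_j,\dots,u_J)$, with the map that applies $\pi_j$ in coordinate $j$ and the identity elsewhere. Its fibers have size at most two. Two distinct labels collide only if $j$ is the unique coordinate in which they differ, which gives (5). Coordinatewise labeling shows that the value does not decrease. Conditioning on $j$ and the other $J-1$ edges shows that it does not increase.

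For a function $F$ on a finite product probability space, let $F=\sum_TF_T$ be its Efron–Stein decomposition [22, Ch. 8]. Write
$$\mathrm{Inf}_a(F)=\sum_{T\ni a}\|F_T\|_2^2,\qquad\mathrm{Stab}_\sigma(F)=\sum_T\sigma^{|T|}\|F_T\|_2^2.$$
If $x'$ is obtained from a random point $x$ by resampling a set $D$ of coordinates, then
$$\mathbb E\,(F(x)-F(x'))^2\le2\sum_{a\in D}\mathrm{Inf}_a(F),\tag{6}$$
with equality when $|D|=1$.

**Fact 2** ([16, Theorem 4.4]). *For all $\alpha,\eta>0$ and $\sigma\in(0,1)$ there is a $\tau_0>0$ with the following property. Suppose that every atom of every factor has probability at least $\alpha$, and that $F$ takes values in $[0,1]$ and has all influences at most $\tau_0$. Then $\mathrm{Stab}_\sigma(F)\le(\mathbb EF)^{2/(1+\sigma)}+\eta$.*

The bound in [16] is the stability of a Gaussian halfspace of measure $\mathbb EF$. That quantity is at most $(\mathbb EF)^{2/(1+\sigma)}$ by hypercontractivity [22].

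A pair $(Y,Z)$ has *correlation at most $\sigma$* if $|\mathbb E\,\phi(Y)\chi(Z)|\le\sigma\|\phi\|_2\|\chi\|_2$ for all mean-zero $\phi,\chi$. Let $(Y_b,Z_b)_b$ be independent pairs of this kind, let $F$ be a function of $(Y_b)_b$, and let $G$ be a function of $(Z_b)_b$. By tensorization [17, Section 2], $\mathbb E F_TG_{T'}=0$ for $T\ne T'$, and $|\mathbb EF_TG_T|\le\sigma^{|T|}\|F_T\|_2\|G_T\|_2$. The Cauchy–Schwarz inequality then gives
$$|\mathbb EFG-\mathbb EF\,\mathbb EG|\le\sqrt{\mathrm{Stab}_\sigma(F)-(\mathbb EF)^2}\,\sqrt{\mathrm{Stab}_\sigma(G)-(\mathbb EG)^2}.\tag{7}$$

**Step 2: Parameters.** Put $\psi(\lambda)=\Pr[\mathrm{Poi}(\lambda)\ge r]$ and $\epsilon'=\epsilon/(8r)$. Choose $M\ge1$ with $\psi(M)\ge1-\epsilon'$. Choose $t_0\ge r$ such that $t_0-r$ is even and $\sum_{t>t_0}(2M)^t/t!\le\epsilon'$. For large $q$, set
$$h_0=\lceil\ln^3q\rceil,\qquad h_1=\lfloor q/\ln q\rfloor,\qquad\gamma=1/\lceil\ln q\rceil,$$
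$$\sigma=\sqrt{4t_0/(h_0-1)},\qquad\eta=q^{-2t_0-4},\qquad\alpha=q^{-q-2r}.$$
Take $\tau_0\le1$ from Fact 2, and set
$$\tau=\frac{\tau_0}{2t_0^2},\qquad\tau'=\frac{\eta\gamma\tau}{4r},\qquad K=\frac{rq}{\gamma\tau'},\qquad\delta=\frac1{2r^2K^2q^2}.$$
None of these depends on the alphabets. We reduce from the games of Fact 1 with this $\delta$ and with property (5).

**Step 3: The instance.** The sniffers are the triples $(i,u,x)$, where $1\le i\le r$, $u$ is a left vertex, and $x\in C^\Sigma$. For each integer $h\in[h_0,h_1]$, consider the following experiment.

1. Draw a right vertex $v$ from its marginal distribution. Conditionally on $v$, draw $r$ independent edges $(u_i,v,\pi_i)$. We call these edges a *star*.
2. For each $b\in\Sigma'$, draw a uniform word $\omega_b:\mathbb Z_h\to C$. For each $b$ and $i$, give the labels $a\in\pi_i^{-1}(b)$ uniformly random *distinct* offsets $d_{i,a}\in\mathbb Z_h$. These draws are independent.
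3. For each $i$ and each $j\in\mathbb Z_h$, define $x^{i,j}\in C^\Sigma$ by
$$x^{i,j}_a=\omega_{\pi_i(a)}(j+d_{i,a}).$$
4. Obtain $\tilde x^{i,j}$ by resampling each symbol independently with probability $\gamma$. Output the set $A$ of all sniffers $(i,u_i,\tilde x^{i,j})$.

For each $h$, each outcome and each channel $c$, create a node with channel $c$, neighbor set $A$ and requirement $r$. Its weight is $h^{-2}$ times the probability of the outcome. We have $|A|\le rh_1\le q$. The reduction takes polynomial time, since $r$, $q$ and the alphabets are constants.

We call $x^{i,j}$ a *row*. The *column* $(i,a)$ is $(x^{i,j}_a)_{j\in\mathbb Z_h}$, and the *block* $b$ consists of the columns with $\pi_i(a)=b$. Given the star, the following properties hold.

- Different blocks are independent.
- Each column is uniform on $C^h$, because it is a shift of a uniform word.
- Each row is uniform on $C^\Sigma$, even given the offsets, because it reads distinct positions of each word.

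**Step 4: Completeness.** Suppose that a labeling $\ell$ has value at least $1-\delta$. Tune sniffer $(i,u,x)$ to channel $x_{\ell(u)}$.

With probability at least $1-r\delta$, all edges of the star are satisfied. The word $\omega_{\ell(v)}$ contains a given channel $c$ with probability $1-(1-1/q)^h=(1-o(1))h/q$. When both events occur, each of the $r$ columns $(i,\ell(u_i))$ contains $c$. One chosen occurrence in each column survives the resampling with probability at least $1-r\gamma$ in total. The corresponding $r$ sniffers are distinct, since they have different indices $i$. Hence
$$\mathrm{OPT}\ge(1-o(1))\sum_{h=h_0}^{h_1}q\cdot h^{-2}\cdot\frac hq=(1-o(1))\ln q.\tag{8}$$

**Step 5: Good stars.** From now on, suppose that the game has value at most $\delta$, and fix any assignment. Let $F_{i,u,c}(x)$ be the probability that sniffer $(i,u,\tilde x)$ is tuned to $c$, where $\tilde x$ is obtained from $x$ by resampling at rate $\gamma$. Resampling multiplies a component of degree $k$ by $(1-\gamma)^k$, and $k(1-\gamma)^{2k}\le1/\gamma$. Therefore $\sum_a\mathrm{Inf}_a(F_{i,u,c})\le1/\gamma$, and the list
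$$\Lambda(u)=\{a:\mathrm{Inf}_a(F_{i,u,c})\ge\tau'\text{ for some }i,c\}$$
has at most $K$ elements. Call a column $(i,a)$ *listed* if $a\in\Lambda(u_i)$. Call the star *good* if no block contains two listed columns.

For a fixed $i$, two listed columns with index $i$ share a block with probability at most $K^2\delta$, by (5).

For fixed $i\ne i'$, let $p$ be the probability that $\pi_i(\Lambda(u_i))$ meets $\pi_{i'}(\Lambda(u_{i'}))$. Label each left vertex by a random member of its list. Independently, label each right vertex $v$ by drawing an edge $(u',v,\pi')$ conditionally on $v$ and applying $\pi'$ to a random member of $\Lambda(u')$. Use arbitrary labels when a list is empty. This labeling has expected value at least $p/K^2$, so $p\le K^2\delta$. It follows that
$$\Pr[\text{the star is not good}]\le2r^2K^2\delta=q^{-2}.\tag{9}$$

**Step 6: Near-independence of the rows.** Fix a good star, a scale $h$ and a channel $c$. Write $F_i=F_{i,u_i,c}$ and $\mu_i=\mathbb EF_i$.

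**Lemma 1.** *For any $t\le t_0$ distinct pairs $(i_1,j_1),\dots,(i_t,j_t)$,*
$$\mathbb E\prod_{l=1}^tF_{i_l}(x^{i_l,j_l})=(1+o(1))\prod_{l=1}^t\mu_{i_l}+O(\sqrt\eta).$$

*Proof.* We first remove the large influences. Call a column $(i,a)$ *heavy* if $\mathrm{Inf}_a(F_i)>\tau$, and call a block heavy if it contains a heavy column. There are at most $r/(\gamma\tau)$ heavy blocks. A heavy column is listed, and the star is good. Hence a heavy block has exactly one heavy column, and all its other columns have influence less than $\tau'$.

Replace all entries of these other columns by fresh independent uniform symbols. This resamples at most $2r/(\gamma\tau)$ coordinates of each row. By (6), each factor of the product changes in $L^1$ by at most $\sqrt{4r\tau'/(\gamma\tau)}=\sqrt\eta$. So the expectation changes by at most $t\sqrt\eta$.

A heavy column is uniform on $C^h$. After the replacement, all entries in heavy blocks are therefore independent and uniform, and independent of the other blocks. We can thus replace each $F_i$ by its average $\bar F_i$ over the coordinates in heavy blocks, without changing the expectation. The function $\bar F_i$ takes values in $[0,1]$, has mean $\mu_i$, and has all influences at most $\tau$.

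We now prove the estimate for the functions $\bar F_i$ by induction on $t$. The case $t=1$ is immediate. For each remaining block $b$, let $Y_b$ be the entries of the first row in that block, and let $Z_b$ be the entries of the other $t-1$ rows.

Let $E_b$ be the event that the first row reads a position of $\omega_b$ that one of the other $t-1$ rows also reads. Two entries of the same column never use the same position. Two entries of different columns do so with probability at most $1/(h-1)$. Thus $\Pr[E_b]\le4t/(h-1)\le\sigma^2$.

The event $E_b$ depends only on the offsets. Given any offsets, $Y_b$ is uniform, and outside $E_b$ it is also independent of $Z_b$. Hence, for mean-zero $\phi,\chi$,
$$|\mathbb E\,\phi(Y_b)\chi(Z_b)|=|\mathbb E\,\phi(Y_b)\chi(Z_b)\mathbf 1_{E_b}|\le\|\phi\mathbf 1_{E_b}\|_2\|\chi\|_2\le\sigma\|\phi\|_2\|\chi\|_2 .$$
So (7) applies to $F=\bar F_{i_1}(x^{i_1,j_1})$ and $G=\prod_{l\ge2}\bar F_{i_l}(x^{i_l,j_l})$.

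We check the hypotheses of Fact 2, with blocks as coordinates. The word and the offsets of a block are uniform on a set of size at most $q^hh^{2r}$, so every atom of $Y_b$ or $Z_b$ has probability at least $\alpha$. The influence of a block on a single factor is at most $2\tau$. Resampling $Z_b$ resamples block $b$ in each of the rows. By (6) and the triangle inequality, its influence on $G$ is at most $2t^2\tau\le\tau_0$. Thus Fact 2 applies to both $F$ and $G$.

Put $\zeta=\sqrt{\eta^{-2\sigma}-1}$. Since $\sigma\ln q\to0$, we have $\zeta=o(1)$. For $\nu\in[0,1]$, the difference $\nu^{2/(1+\sigma)}-\nu^2$ is at most $\zeta^2\nu^2$ if $\nu\ge\eta$, and at most $\eta$ otherwise. Therefore (7) gives
$$|\mathbb EFG-\mathbb EF\,\mathbb EG|\le(\zeta\,\mathbb EF+\sqrt{2\eta})(\zeta\,\mathbb EG+\sqrt{2\eta})\le\zeta^2\,\mathbb EF\,\mathbb EG+5\sqrt\eta .$$
The induction hypothesis for $\mathbb EG$ completes the proof. ∎

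**Step 7: Soundness.** Keep the star, $h$ and $c$ fixed. Let $X$ count the pairs $(i,j)$ for which $(i,u_i,\tilde x^{i,j})$ is tuned to $c$. The node is covered only if $X\ge r$. Put $\mu(c)=\sum_i\mu_i$ and $\lambda=h\mu(c)$.

Given the rows, the events counted by $X$ are independent, with probabilities $F_i(x^{i,j})$. So $\mathbb E\binom Xt$ is the sum of at most $q^t$ expectations of the form in Lemma 1. For a given sequence $(i_1,\dots,i_t)$, the number of sequences $(j_1,\dots,j_t)$ that make the pairs distinct lies between $(h-t)^t$ and $h^t$. Hence
$$\mathbb E\binom Xt=(1+o(1))\frac{\lambda^t}{t!}+O(q^{-2})\qquad(t\le t_0).\tag{10}$$
The Bonferroni inequality [23, Ch. IV] and the corresponding exact expansion for the Poisson law are
$$\Pr[X\ge r]\le\sum_{t=r}^{t_0}(-1)^{t-r}\binom{t-1}{r-1}\mathbb E\binom Xt,\qquad\psi(\lambda)=\sum_{t\ge r}(-1)^{t-r}\binom{t-1}{r-1}\frac{\lambda^t}{t!}.$$
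If $\lambda\le M$ and $t\ge r\ge2$, then $\binom{t-1}{r-1}\lambda^t\le(2M)^t\min\{1,\lambda^2\}$. So the terms with $t>t_0$ contribute at most $\epsilon'\min\{1,\lambda^2\}$ in absolute value, and the relative errors in (10) contribute $o(1)\min\{1,\lambda^2\}$. For large $q$, we obtain
$$\Pr[X\ge r]\le\Psi(\lambda)+O(q^{-2}),\qquad\Psi(\lambda):=\psi(\lambda)+2\epsilon'\min\{1,\lambda^2\}.\tag{11}$$
This also holds for $\lambda>M$, since then $\Psi(\lambda)\ge1$.

The function $\Psi$ is nondecreasing. Integration by parts, with $\psi'(\lambda)=e^{-\lambda}\lambda^{r-1}/(r-1)!$, gives $\int_0^\infty\Psi(\lambda)\lambda^{-2}d\lambda=\frac1{r-1}+4\epsilon'$. Since $h^{-2}=(1+1/h)\int_h^{h+1}s^{-2}ds$,
$$\sum_{h=h_0}^{h_1}h^{-2}\,\Psi(h\mu(c))\le\Big(1+\frac1{h_0}\Big)\Big(\frac1{r-1}+4\epsilon'\Big)\mu(c).$$
Every sniffer uses exactly one channel, so $\sum_c\mu(c)=r$. Summing (11) over $h$ and $c$ shows that the coverage conditional on a good star is at most $\frac r{r-1}+4r\epsilon'+o(1)$. Conditional on any star, it is at most $q\sum_{h\ge h_0}h^{-2}\le q$. By (9),
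$$\mathrm{OPT}\le\frac r{r-1}+\frac\epsilon2+o(1).\tag{12}$$
For large $q$, the ratio of (8) to (12) exceeds $(1-\frac1r-\epsilon)\ln q$. The theorem follows. ∎

### Proof of Theorem 2

We first bound the interference from other channels. Call sniffer $s$ *free for $c$* if each of its bids for the other channels is less than $\epsilon^2$, and these bids sum to at most $1-\epsilon^2$. Given the seed, a sniffer that is free for $c$ chooses $c$ with probability $1$ if $p_{s,c}\ge\epsilon^2$, and with probability at least $p_{s,c}$ otherwise.

**Lemma 2.** *For every $s$, $c$ and every value of $U_c$, we have $\Pr[s\text{ is not free for }c\mid U_c]\le\epsilon/r$.*

*Proof.* Condition on $U_c$. The variables $U_{c'}$ with $c'\ne c$ remain uniform and pairwise independent, and all sums below range over these $c'$. For $t>0$,
$$\Pr[p_{s,c'}\ge t]\le\frac{y_{s,c'}}{Lt}.\tag{13}$$
So some other bid reaches $\epsilon^2$ with probability at most $1/(L\epsilon^2)$.

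Let $X_{c'}=\min\{p_{s,c'},\epsilon^2\}$, so that $\sum\mathbb EX_{c'}=\int_0^{\epsilon^2}\sum\Pr[p_{s,c'}\ge t]\,dt$. By (13), the range $t\ge\epsilon^2/m$ contributes at most $(\ln m)/L\le1-2\epsilon$. The range $t<\epsilon^2/m$ contributes at most $\epsilon^2$, for the following reasons.

- If $m=q$, the integrand is at most $q$.
- If $m=\Delta<q$, a nonzero bid is at least $\epsilon^2/m$. By (13), the integrand is at most $m/(L\epsilon^2)$, and the contribution is at most $1/L\le\epsilon^2$.

By pairwise independence and (13),
$$\mathrm{Var}\sum X_{c'}\le\sum\int_0^{\epsilon^2}2t\,\Pr[p_{s,c'}\ge t]\,dt\le\frac{2\epsilon^2}L.$$
If $\sum X_{c'}>1-\epsilon^2$, the sum exceeds its mean by more than $2\epsilon-2\epsilon^2\ge\epsilon$. By Chebyshev's inequality, this has probability at most $2/L$. The total probability is at most $1/(L\epsilon^2)+2/L\le2/(L\epsilon^2)\le\epsilon/r$. ∎

The next lemma is the source of the leading constant.

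**Lemma 3.** *Let $I$ be a finite set, and let $z_s\in(0,\epsilon]$ and $b_s\in[0,1]$ for $s\in I$, with $\beta:=\sum_sb_sz_s\le1$. For $v>0$, let $T_v$ contain each $s\in I$ independently with probability $\min\{1,z_s/v\}$. Write $b(T)=\sum_{s\in T}b_s$ and*
$$\Phi=\int_0^{1/\epsilon}\Pr[b(T_v)\ge1]\,dv.$$
*Then $\Phi\ge\beta-2\epsilon$. If all $b_s$ equal $1/k$ for an integer $1\le k\le r$, then $(1-\frac1r)\Phi\ge\beta-2\epsilon$.*

*Proof.* Put $B=1/\epsilon\ge10$. For the second claim with $k=1$, we have $\Pr[T_v\ne\emptyset]\ge1-e^{-\beta/v}\ge\beta/(1+v)$. Hence $\Phi\ge\beta\ln11\ge2\beta$, which suffices.

Let $\ell=1$ for the first claim, and $\ell=1-1/k$ for the second claim with $k\ge2$. In both cases every $b_s$ is at most $\ell$, and $b(T)<1$ implies $b(T)\le\ell$. It suffices to show that $\beta\le\ell\Phi+2\epsilon$.

Following [10], draw independent uniform $V_s\in(0,1)$, put $\rho_s=z_s/V_s$, and realize all the sets at once as $T_v=\{s:\rho_s\ge v\}$. Let
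$$\tau=\sup\{v\in(0,B]:b(T_v)\ge1\},\qquad\sup\emptyset=0.$$
The sets $T_v$ decrease with $v$, so $\Phi=\mathbb E\tau$.

Define $\tau_s$ in the same way, with $T_v\cup\{s\}$ in place of $T_v$. Then $\tau_s\ge\tau$, and $\tau_s$ is independent of $\rho_s$. If $\rho_s>\tau_s$, then $s\in T_v$ for all $v\le\tau_s$, so $\tau=\tau_s$. Since $\Pr[\rho_s>t]=z_s/\max\{z_s,t\}$ for $t\ge0$,
$$z_s=\mathbb E\big[\mathbf 1\{\rho_s>\tau_s\}\max\{z_s,\tau_s\}\big]\le\mathbb E\big[\mathbf 1\{\rho_s>\tau\}\max\{\epsilon,\tau\}\big].$$
Multiplying by $b_s$ and summing gives $\beta\le\mathbb E[Y\max\{\epsilon,\tau\}]$, where $Y=b(\{s:\rho_s>\tau\})$.

If $\tau<B$, then $\{s:\rho_s>\tau\}$ equals $T_v$ for $v$ slightly above $\tau$. So $Y<1$, and hence $Y\le\ell$. If $\tau=B$, then $Y\le b(T_B)$. Therefore
$$\beta\le\ell(\Phi+\epsilon)+B\,\mathbb E\,(b(T_B)-\ell)^+.\tag{14}$$
Whenever $b(T)>\ell$, we have $b(T)\ge1$. Summing over ordered pairs of distinct members of $T$, we then get
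$$\sum_{s\ne s'}b_sb_{s'}\ge b(T)\,(b(T)-\ell)\ge b(T)-\ell .$$
Thus $\mathbb E(b(T_B)-\ell)^+\le(\beta/B)^2\le\epsilon^2$, and (14) gives $\beta\le\ell\Phi+2\epsilon$. ∎

We now prove the theorem. Fix a node $n$ with $x_n>0$, and write $c=c(n)$ and $z=\xi_n/x_n\in P_n$. Put
$$H=\{s\in A_n:z_s\ge\epsilon\},\qquad I=\{s\in A_n:\epsilon/\Delta\le z_s<\epsilon\}.$$
Let $T_v\subseteq I$ be sampled as in Lemma 3, and let $g(v)=\Pr[H\cup T_v\text{ is sufficient}]$. The function $g$ is nonincreasing. We claim that
$$\int_0^{1/\epsilon}g(v)\,dv\ge\frac{1-3\epsilon}\kappa.\tag{15}$$

If $H$ is sufficient, the integral is $1/\epsilon\ge10$, and (15) holds. Otherwise, let $\theta'=\theta_n-\sum_{s\in H}a_{n,s}>0$, and put $b_s=\min\{1,a_{n,s}/\theta'\}$ for $s\in A_n\setminus H$. In the counting model, this means $b_s=1/k$ with $k=r_n-|H|$.

Every sufficient set $T$ satisfies $b(T\setminus H)\ge1$. Since $z\in P_n$, it follows that $\sum_{s\in A_n\setminus H}b_sz_s\ge1$. The sniffers with $z_s<\epsilon/\Delta$ contribute at most $\epsilon$, so $\sum_{s\in I}b_sz_s\ge1-\epsilon$. For the purpose of bounding $g$ from below, we may scale $z$ down on $I$ until equality holds. Finally, $b(T_v)\ge1$ implies that $H\cup T_v$ is sufficient. Lemma 3 with $\beta=1-\epsilon$ now gives (15).

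Next we couple this sampling, for the unscaled $z$, with MSCA. Give each sniffer a private uniform $V_s\in(0,1)$. Let it choose $c$ exactly when $V_s$ is at most its probability of choosing $c$ given the seed. Condition on $U_c$, put $v=LU_c/x_n$, and suppose that $v\le1/\epsilon$. For $s\in H\cup I$,
$$\frac{y_{s,c}}{LU_c}\ge\frac{z_s}v\ge\epsilon z_s\ge\frac{\epsilon^2}\Delta .$$
So none of these bids is erased in Step 2 of MSCA, and the bids of $H$ are at least $\epsilon^2$. Realize $T_v$ as $\{s\in I:V_s\le z_s/v\}$. Then every member of $H\cup T_v$ that is free for $c$ chooses $c$.

Condition also on all the $V_s$, which are independent of the seed. If $H\cup T_v$ is sufficient, fix a minimal sufficient subset of it. This subset has at most $r$ members, and by Lemma 2 they are all free for $c$ with probability at least $1-\epsilon$. Hence
$$\Pr[n\text{ is covered}\mid U_c]\ge(1-\epsilon)\,\varphi(U_c),\qquad\varphi(u):=g(Lu/x_n)\,\mathbf 1\{Lu/x_n\le1/\epsilon\}.$$
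The function $\varphi$ is nonincreasing with values in $[0,1]$, so $\mathbb E\varphi(U_c)\ge\int_0^1\varphi-1/Q$. Since $L/x_n\ge1/\epsilon$, we have $\int_0^1\varphi=(x_n/L)\int_0^{1/\epsilon}g$. The theorem follows from (15) and $(1-\epsilon)(1-3\epsilon)\ge1-4\epsilon$. ∎

### Proof of Theorem 3

By (1), $W/Q\le\epsilon\,\mathrm{OPT}/L$. Since $\kappa\le1$, Theorem 2 shows that the expected coverage of MSCA is at least
$$\frac{(1-4\epsilon)\sum_nw_nx_n-\epsilon\,\mathrm{OPT}}{\kappa L}.\tag{16}$$
For an optimal solution of (2), this is at least $(1-5\epsilon)\,\mathrm{OPT}/(\kappa L)$.

Choose $1/\epsilon=\max\{10,\lfloor(\ln m/(2r))^{1/3}\rfloor\}$. If $\ln m<2000r$, then $\epsilon=1/10$ and $L=O(r)$. Otherwise $2r/\epsilon^3\le\ln m$, so $L\le\ln m/(1-2\epsilon)+1$, and $\epsilon=O((r/\ln m)^{1/3})$. In both cases,
$$\frac{\kappa L}{1-5\epsilon}\le\frac{\kappa L}{1-7\epsilon}\le\kappa\ln m+O\big(r^{1/3}\ln^{2/3}m+r\big).\tag{17}$$

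It remains to derandomize. We enumerate the $Q^3$ seeds, whose number is polynomial. For a fixed seed, the sniffers choose independently. We fix their channels one at a time, each time maximizing the conditional expected coverage, and return the best assignment over all seeds. Its coverage is at least (16).

The required probabilities can be computed in polynomial time. In the counting model, dynamic programming gives the distribution of a sum of independent Bernoulli variables. In the quality model, order $A_n$ by decreasing quality. A set is sufficient exactly when its first $r$ members, or all its members if there are fewer, are sufficient. These members have $O(\Delta^r)$ possibilities, and the probability of each is an explicit product. ∎

### Proof of Theorem 4

Let $f(y)=\sum_{n\text{ sparse}}w_nx_n(y)$, and let $y^*$ represent an optimal assignment. Let $y^t$ be the vector used in iteration $t$, and let $g^t$ be the resulting supergradient of $f$. Then $0\le g^t_{s,c}\le W_s$. The regret bound for exponential weights [21, Theorem 2.2], which holds for every sequence of gains in this range, gives
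$$\sum_{t=1}^{T_0}\langle g^t_s,\ y^*_s-y^t_s\rangle\le W_s\sqrt{T_0\ln q/2}\qquad\text{for each }s.$$
By (1), $\sum_sW_s\le(rq/\epsilon)W\le(rq^2/\epsilon)\,\mathrm{OPT}$. Since $f$ is concave,
$$f(y^*)-f(\bar y)\le\frac1{T_0}\sum_t\langle g^t,y^*-y^t\rangle\le\frac{rq^2}\epsilon\sqrt{\frac{\ln q}{2T_0}}\ \mathrm{OPT}\le\epsilon\,\mathrm{OPT}.$$

Let $\hat y_{s,c}=(1-\epsilon)\bar y_{s,c}+\epsilon/q$. By (4), $x_n(\hat y)\ge(1-\epsilon)x_n(\bar y)$ for every node. If $n$ is not sparse, then $\sum_{s\in A_n}\hat y_{s,c(n)}\ge r$, so $x_n(\hat y)=1$. Hence $\hat y$ extends to a feasible solution of (2) with value at least
$$(1-\epsilon)\big(f(y^*)-\epsilon\,\mathrm{OPT}\big)+\sum_{n\text{ not sparse}}w_n\ \ge\ (1-2\epsilon)\,\mathrm{OPT}.$$
By (16), the expected coverage is at least $(1-7\epsilon)\,\mathrm{OPT}/(\kappa L)$. With $\epsilon$ as in the proof of Theorem 3, (17) gives the stated factor. Each iteration takes two rounds, and MSCA needs no communication. ∎
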